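# Uniformly Fast Transformed Density Rejection for Pfaffian Densities by Exact Root Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Generators whose expected running time, set-up included, is bounded over all parameter values are usually designed family by family, or under a shape assumption such as log-concavity. We give one rejection algorithm that has this property on every class of univariate Pfaffian densities of bounded size, provided that arithmetic is exact and that the search for a single sign change counts as one operation. These classes contain every family given by a formula in arithmetic operations, exp and log, as well as the Generalized Hyperbolic family, with all their truncations. The densities may be unnormalized, multimodal, unbounded or heavy-tailed. The set-up needs a bounded number of root searches and the generation needs none. With $N$ intervals the ratio of the areas below hat and squeeze is $1+O(N^{-2})$, uniformly in the class. For families of random vectors of fixed dimension that are definable in $\mathbb R_{\rm an,exp}$ we deduce that uniformly fast generators exist once finitely many analytic functions, depending on the family, are added to the operations. Our constants are large and the results are theoretical.

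**Key words:** non-uniform random variate generation, transformed density rejection, varying parameters, uniformly fast algorithm, Pfaffian function

## 1 Introduction

A rejection algorithm for a density $f$ needs a hat $h\ge f$ from which it is easy to sample, and it may use a squeeze $s\le f$. Its expected number of trials is the *rejection constant* $\int h/\int f$, which is at most $\rho=\int h/\int s$. In a Gibbs sampler the parameters of $f$ change after every draw, so the construction of $h$ matters as much as its quality. A generator is called *uniformly fast* on a family if the expected cost of one variate, including the set-up, is bounded over the family.

Such generators are mostly found one at a time. See [5] for the classical distributions, [7, 17] for the Generalized Inverse Gaussian distribution and [24] for a recent example. The general results rest on the shape of $f$. Devroye [4] covers all normalized log-concave densities with known mode, and similar bounds hold for $T$-concave densities [16, 19].

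Automatic methods apply much more widely. Adaptive rejection sampling [14] and transformed density rejection [16] were extended to transformed densities with inflection points in [12, 2]. Hörmann and Leydold [18] reduce the input to a transformation, the log-density, its derivative and a partition with at most one inflection point per interval. Interval arithmetic offers another approach when a formula is available [26]. These methods come without a general bound on the set-up that is uniform in the parameters, and [18] names the cost of the set-up as the weakness of the method when parameters vary.

There is a real obstacle. The density $1/(x\log^2x)$ on $(e,\infty)$ is monotone and convex, but no finite partition and no choice of the usual transformations $T_c$ yields a hat with finite area. Such hats decay at least like a power $x^{-1-\varepsilon}$. In a parametric family the same behaviour can occur on a long interval whose position depends on the parameters. Counting inflection points is therefore not enough.

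We show that a simple recursion overcomes this. On an interval where the density is monotone, we pass to the logarithm of the distance from the end where the density is larger. Where the new log-density is steep, an exponential hat is good. Where it is flat, we repeat the step. Our main result is that for Pfaffian densities the recursion stops after a number of steps that depends only on the size of the defining equations, and not on their coefficients. One algorithm is thus uniformly fast on all these families, with root searches counted as single operations. The method extends to random vectors of fixed dimension, at the price of a larger set of operations. When the normalizing constant is supplied, it also gives generators without a loop. Without root searches, such generators were recently found for particular families [15] and for normalized log-concave densities with known mode [8]; see also [6].

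Several ingredients come from other fields. Nested logarithms occur in the preparation theorem of Lion and Rolin [23]. That an algebraic differential equation leaves room for only finitely many scales of growth is known from Hardy fields (Rosenlicht [25]), and Freni [13] studies related questions for o-minimal germs. Our Theorem 2 is a quantitative statement of this kind on arbitrary intervals. Lemma 3 uses the Rolle argument of Khovanskii [21]; compare [27] for root isolation in computer algebra.

Section 2 states the main theorem and describes the recursion. Section 3 bounds its depth, and Section 4 assembles the algorithm. Section 5 treats random vectors and Section 6 gives applications.

## 2 Transformed Density Rejection with Nested Logarithms

Densities need not be normalized, and we ignore their values at finitely many points. A *Pfaffian chain of size $m$* on an open interval consists of differentiable functions $y_1,\dots,y_q$, $q\le m$, with
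$$y_i'=Q_i(x,y_1,\dots,y_i),\tag{1}$$
where the $Q_i$ are real polynomials of degree at most $m$. A *Pfaffian function of size $m$* is a polynomial of degree at most $m$ in $x,y_1,\dots,y_q$.

Let $\mathcal P_m$ be the class of all $f:\mathbb R\to[0,\infty)$ that are Pfaffian of size $m$ on each of the intervals left by at most $m$ cut points. Coefficients and cut points are unrestricted, and $f$ may vanish on some intervals. Such an $f$ is given by its cut points, the coefficients, and routines for the $y_i$.

We compute with exact real numbers. The *elementary operations* are arithmetic, comparison, exp, log, evaluation of a $y_i$, and drawing a uniform random number. A *root search* receives an open interval, bounded or not, and a test that is true on an initial segment of it and false on the rest. It returns the point of change, which may be an end of the interval. This is an idealized bisection. Our tests consist of a bounded number of elementary operations, so searches are never nested.

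We write $\log^*t$ for the number of logarithms needed to bring $t$ to a value at most 1.

**Theorem 1** *For every $m\ge2$ there is a constant $C$ such that the following holds for all nonzero $f\in\mathcal P_m$.*

*(a) The set-up of Algorithm 1 stops after at most $C$ elementary operations and root searches. If $f$ is not integrable, it reports this. Otherwise it returns a hat with at most $C$ intervals and rejection constant at most $C$. Each exact variate then costs an expected number of at most $C$ elementary operations and no root search.*

*(b) If $f$ is integrable and $N\ge C$, then $C$ further root searches and $CN$ elementary operations give a hat and a squeeze with at most $N$ intervals and*
$$\rho\le1+C/N^2 .$$

*(c) The hat contains at most $m+\log^*m+O(1)$ nested logarithms, where $O(1)$ is an absolute constant. For some $f\in\mathcal P_m$ it contains at least $m-1$.*

The rate in (b) is known for a single smooth density on a bounded domain [2, 18]. Here the constant serves the whole class, poles and tails included.

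**Remark 1** Some power to solve equations is implied by uniform speed. The density $e^{-V}$ with $V(x)=\kappa(e^x+x^2/2-ax)$, $\kappa>0$, lies in $\mathcal P_2$, and its mode $x_0$ solves $x+e^x=a$. Integration by parts gives
$$1=E[(X-x_0)V'(X)]\ge\kappa\,E(X-x_0)^2 .$$
So any uniformly fast generator for this family approximates $x_0$ to arbitrary accuracy in bounded expected time.

We now describe the recursion. A point is a *break point* of a function unless the function is continuous, and either strictly monotone or constant, near that point. We first cut $\mathbb R$ at the break points of $f$ and discard the intervals where $f=0$. The remaining intervals have *level* 0.

Let $p$ be a positive, continuous and monotone density on an open interval $J$ of length $|J|\le\infty$. Its *high end* $a$ is the end towards which $p$ increases, or the left end if $p$ is constant. If $a$ is infinite, then $p$ is not integrable and we stop. Otherwise put $\sigma=1$ if $a$ is the left end and $\sigma=-1$ if it is the right end. The substitution $z=\log|x-a|$ turns $p$ into
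$$p^*(z)=e^z\,p(a+\sigma e^z),\qquad z<\log|J|.\tag{2}$$
We cut this domain at the break points of the three functions $p^*(z)e^{\gamma z}$, $\gamma\in\{-\frac12,0,\frac12\}$. The resulting intervals have the next level, and each has one of the types in Table 1. Additional cut points do no harm.

**Table 1** Types of intervals $I$

| Type | Behaviour on $I$ | Treatment |
|---|---|---|
| steep | $p^*(z)e^{z/2}$ nonincreasing | exponential hat from the left end |
| steep | $p^*(z)e^{-z/2}$ nondecreasing | exponential hat from the right end |
| flat | $p^*(z)e^{z/2}$ increasing and $p^*(z)e^{-z/2}$ decreasing | apply (2) to $p^*$ on $I$ |

On a flat interval $\log p^*$ is Lipschitz with constant $\frac12$. If a steep interval has an infinite high end, then $f$ is not integrable and we stop.

**Lemma 1** *In the situation of (2) the following holds.*

*(a) $p^*(z)\le\int_Jp$ for all $z<\log|J|$.*

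*(b) On a steep interval with finite high end $b$,*
$$p^*(z)\le Me^{-|z-b|/2},\qquad M=e\,p^*(b-1).\tag{3}$$

*(c) If $J$ is itself flat, then every flat interval of $p^*$ is contained in $(0,\log|J|)$.*

*Proof* The function $t\mapsto p(a+\sigma t)$ is nonincreasing. Hence $t\,p(a+\sigma t)$ is at most its integral over $(0,t)$, which gives (a).

For the same reason $p^*(z)e^{-z}$ is nonincreasing, so the limit of $p^*$ at $b$ is at most $M$. By steepness $p^*(z)e^{|z-b|/2}$ is at most this limit. This gives (b).

If $J$ is flat and $z<z'\le0$, then
$$\log p^*(z')-\log p^*(z)\ge z'-z-\tfrac12(e^{z'}-e^z)>\tfrac12(z'-z).$$
So no flat interval meets $(-\infty,0)$. ∎

**Lemma 2** *Suppose that the recursion ends at level $D$ without meeting an infinite high end, and that each step creates at most $B$ intervals. Then $f$ is integrable, and the bounds (3) form a hat with rejection constant at most $2eBD$.*

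*Proof* Transformed back to $x$, the steep intervals partition the support of $f$. Each has a hat of area at most $2M<\infty$. By Lemma 1(a), the steep intervals created from $J$ contribute at most $2eB\int_Jp$. The intervals $J$ of one level correspond to disjoint sets of $x$, so their masses add up to at most $\int f$. Now sum over the levels $0,\dots,D-1$. ∎

For the normal density, for instance, the recursion ends at level 2 with eight steep intervals.

## 3 Bounding the Number of Levels

An *expression of length $l$* is a function obtained from $x,f,f',\dots,f^{(l)}$ and arbitrary real constants by at most $l$ operations $+,-,\times,/,|\cdot|,\exp,\log$.

The following expressions are needed only in the analysis. Put $u_0=f$, $w_0=1$ and
$$u_{k+1}=fu_kw_k,\qquad w_{k+1}=u_k'w_k-u_kw_k',\qquad g_k=|u_k/w_k|.$$
Then $u_k$ and $w_k$ are polynomials in $f,\dots,f^{(k)}$. At points where $f>0$, $u_kw_k\ne0$ and $(\log g_k)'\neq0$, we have $u_{k+1}w_{k+1}\ne0$ and
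$$g_{k+1}=\frac{f}{|(\log g_k)'|}.\tag{4}$$

We use two conditions on a class $\mathcal F$ of nonnegative functions.

- **(C1)** For every $l$ there is a $B_l$ with the following property. For each $f\in\mathcal F$ and each expression $\varphi$ of length $l$, the line can be cut into at most $B_l$ open intervals such that on each of them $f$ is $C^{l+1}$, and $\varphi$ is nowhere defined, or constant, or $C^1$ and strictly monotone.
- **(C2)** There are $r,K\ge1$ such that each $f\in\mathcal F$ has a list of at most $K$ pairs $(\nu,c)\in\mathbb R^{r+1}\times\mathbb R$ with the following properties. Each $\nu$ is nonzero, its first nonzero entry has modulus at least 1, and $\|\nu\|_1\le K$. For all but finitely many $x$ at which $g_0,\dots,g_r$ are defined and positive, some pair satisfies
$$\Big|\sum_{k=0}^r\nu_k\log g_k(x)-c\Big|\le K.\tag{5}$$

Condition (C1) limits oscillation. Condition (C2) is the consequence of a differential equation that we need.

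### 3.1 A General Bound

**Theorem 2** *Let $\mathcal F$ satisfy (C1) and (C2). There is an $l=2^{O(r^2)}$ such that, for all $f\in\mathcal F$, every flat interval of level $r+1$ has length at most*
$$L=12(r+1)B_l+r\log(14K)+16K^2B_l .$$
*Consequently no level exceeds $r+2+\log^*L$. Integrability of $f$ is not required.*

*Proof* Let $X$ be the interval of $x$-values that corresponds to a flat interval of level $r+1$. Let $a_0,\dots,a_r$ be the high ends of its ancestors. On $X$ the successive coordinates are
$$z_0=x,\qquad z_{k+1}=\log|z_k-a_k|.$$
The density of level $k$, as a function of $x$, is
$$P_k=f/|z_k'|=f\,e^{z_1+\dots+z_k}.\tag{6}$$
The intervals of levels $1,\dots,r+1$ in this line are flat. By Lemma 1(c), $z_k>0$ for $2\le k\le r+1$. Since $|z_k'|=e^{-z_k}|z_{k-1}'|$, we obtain
$$|z_1'|\ge|z_2'|\ge\dots\ge|z_{r+1}'|.\tag{7}$$
Flatness gives $|(\log P_{k+1})'|\le\frac12|z_{k+1}'|$. As $\log P_k=\log P_{k+1}-z_{k+1}$,
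$$\tfrac12|z_{k+1}'|\le|(\log P_k)'|\le\tfrac32|z_{k+1}'|,\qquad0\le k\le r.\tag{8}$$

Put $\mu(E)=\int_E|z_{r+1}'|\,dx$. We must show $\mu(X)\le L$. The polynomials $u_k,w_k$ have degree at most $2^{k+1}$ in $k+1$ variables. So the functions $\log(g_k/P_k)$, $k\le r$, and those in (5) are expressions of length at most some $l=2^{O(r^2)}$. For such an expression $\varphi$ and for $H,\eta>0$,
$$\mu\{x\in X:\ |\varphi|\le H,\ |\varphi'|\ge\eta|z_{r+1}'|\}\le2HB_l/\eta.\tag{9}$$
Indeed, on each interval where $\varphi$ is monotone, the integral of $|\varphi'|$ over $\{|\varphi|\le H\}$ is at most $2H$.

*Step 1.* We claim that outside a set of measure at most $12(r+1)B_l$, for all $0\le k\le r$, the function $g_k$ is defined and positive and
$$|\log(g_k/P_k)|\le\log4,\qquad\tfrac14|z_{k+1}'|\le|(\log g_k)'|\le\tfrac74|z_{k+1}'|.\tag{10}$$
The first inequality holds for $k=0$, because $g_0=P_0$. Suppose it holds for $k$ on the set that remains so far. Apply (9) to $\varphi=\log(g_k/P_k)$ with $H=\log4$ and $\eta=\frac14$. After removing a set of measure at most $12B_l$ we have $|\varphi'|\le\frac14|z_{r+1}'|\le\frac14|z_{k+1}'|$. With (8) this gives the second inequality for $k$. By (4) and (6),
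$$\frac{g_{k+1}}{P_{k+1}}=\frac{|z_{k+1}'|}{|(\log g_k)'|}\in[\tfrac47,4],$$
which is the first inequality for $k+1$.

*Step 2.* For $2\le k\le r+1$ remove the set where $0<z_k<\log(14K)$. By (7) these sets have total measure at most $r\log(14K)$. On the rest, $|z_k'|\le|z_{k-1}'|/(14K)$ for these $k$.

*Step 3.* Take a pair $(\nu,c)$ from (C2), let $\nu_i$ be the first nonzero entry, and put $\varphi=\sum_k\nu_k\log g_k-c$. At every remaining point, (10) and Step 2 give
$$|\varphi'|\ge\Big(\frac14-\frac74\cdot\frac{K}{14K}\Big)|z_{i+1}'|\ge\frac18|z_{r+1}'|.$$
By (9), the remaining points with $|\varphi|\le K$ have measure at most $16KB_l$. By (C2), at most $K$ such sets cover all but finitely many remaining points. Hence $\mu(X)\le L$.

Finally, Lemma 1(c) shows that each further level replaces the bound on the length of flat intervals by its logarithm. It also shows that a flat interval of length at most 1 creates only steep intervals. ∎

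### 3.2 Pfaffian Densities

We use Khovanskii's bound [21]: a Pfaffian function of size $m$ on an interval either vanishes identically or has at most $2^{O(m^2)}$ zeros.

**Lemma 3** *The class $\mathcal P_m$ satisfies (C1), with $B_l$ bounded by a tower of exponentials of fixed height in $m+l$. A partition as in (C1), possibly with additional points, can be computed with a number of elementary operations and root searches that depends only on $m$ and $l$.*

*Proof* Sums, products and derivatives of polynomials in a chain are polynomials in that chain. If $\varphi$ is such a polynomial, then $e^\varphi$ can be appended to the chain. On an interval where $\varphi\ne0$, so can $1/\varphi$ and then $\log|\varphi|$, since $(1/\varphi)'=-\varphi'\cdot(1/\varphi)^2$ and $(\log|\varphi|)'=\varphi'\cdot(1/\varphi)$. Each of these steps multiplies the size by at most an absolute constant.

Start from the cut points of $f$ and go through the expression. Before each division, modulus or logarithm, cut at the isolated zeros of the operand. At the end cut at the isolated zeros of the derivative. Khovanskii's bound gives (C1) and the estimate for $B_l$.

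It remains to find the zeros. Put $y_0=x$ and $Q_0=1$. Let $\xi_{-1}$ be the constant vector of all coefficients involved, and let $\xi_i(x)=(\xi_{-1},y_0(x),\dots,y_i(x))$. Then $\xi_i'=W_i(\xi_i)$ for a polynomial map $W_i$ that does not depend on the values of the coefficients. We prove the following claim by induction on $i$. *For a fixed semialgebraic set $A$, a bounded number of steps cuts the domain into intervals on each of which $\xi_i(x)$ stays inside $A$ or stays outside $A$.*

For $i=-1$ there is nothing to do. For $i\ge0$ use a cylindrical decomposition [9]. It partitions the space of $\xi_{i-1}$ into finitely many semialgebraic $C^1$ manifolds $\Gamma$. On each $\Gamma$ there are finitely many semialgebraic $C^1$ functions $\eta_j$ such that, for $\xi\in\Gamma$, the signs of $t-\eta_j(\xi)$ determine whether $(\xi,t)\in A$. Where $W_{i-1}(\xi)$ is tangent to $\Gamma$, define the semialgebraic function
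$$\tau_j(\xi)=Q_i(\xi,\eta_j(\xi))-d\eta_j(\xi)[W_{i-1}(\xi)].$$
By induction we find intervals on which $\xi_{i-1}(x)$ stays in one $\Gamma$, so that tangency holds, and on which each $\tau_j(\xi_{i-1}(x))$ has constant sign. There $\Delta=y_i-\eta_j(\xi_{i-1})$ satisfies
$$\Delta'=\omega\Delta+\tau_j(\xi_{i-1}),$$
where $\omega$ is a difference quotient of the polynomial $Q_i$ and hence continuous.

Thus $\Delta e^{-\int\omega}$ is constant or strictly monotone, according to the sign of $\tau_j$. In the first case $\Delta$ has constant sign. In the second, one root search finds its only possible zero. The signs of $\Delta$ and $\tau_j$ are fixed semialgebraic conditions on $\xi_i(x)$, so a bounded number of elementary operations evaluates them. This proves the claim. Apply it to the set where the given polynomial vanishes. ∎

**Remark 2** The proof also shows that a nonnegative formula in $x$, real parameters, arithmetic operations, $|\cdot|$, exp and log, set to 0 where it is undefined, lies in a class $\mathcal P_m$ that depends only on its length. Its cut points and chains are found in a bounded number of steps. For such a density the formula is the only input.

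**Lemma 4** *The class $\mathcal P_m$ satisfies (C2) with $r=m+1$ and $K=2^{O(m^3)}$.*

*Proof* Fix one of the at most $m+1$ intervals on which $f$ is Pfaffian. By (1), the functions $u_k,w_k$ with $k\le r$ are polynomials of degree at most $E=2^{m+2}m$ in the at most $m+1$ variables $x,y_1,\dots,y_q$. Put $\Lambda=((m+2)E)^{m+1}$ and consider the polynomials
$$\prod_{k=0}^ru_k^{\alpha_k}w_k^{\Lambda-\alpha_k},\qquad\alpha\in\{0,\dots,\Lambda\}^{r+1}.$$
There are $R=(\Lambda+1)^{m+2}$ of them. They lie in a space of dimension at most $((m+2)E\Lambda+1)^{m+1}<R$ and are therefore linearly dependent. Hence there are coefficients $c_\alpha$, not all zero, with
$$\sum_\alpha c_\alpha\prod_k(u_k/w_k)^{\alpha_k}=0$$
at every $x$ where $g_0,\dots,g_r$ are defined and positive.

At such a point let $\alpha$ and $\beta$ index the two terms of largest modulus. Both are nonzero, and the ratio of their moduli lies between 1 and $R$. So (5) holds with $\nu=\alpha-\beta$, $c=\log|c_\beta/c_\alpha|$ and bound $\log R$. The vector $\nu$ is a nonzero integer vector, and at most $(m+1)R^2$ pairs occur altogether. Thus $K=(m+1)R^2$ will do. ∎

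## 4 The Algorithm

Algorithm 1 collects the steps. Types and high ends are found by comparing values at two interior points of an interval.

**Algorithm 1: Algorithm NestedTDR**

```
Input:  f in P_m.
Output: Variate X with density proportional to f, or "not integrable".

   // Set-up
 1 Cut the line at the break points of f (Lemma 3).
 2 Put (J, f) on a list for every interval J on which f > 0.
 3 while the list is not empty do
 4 |  Remove a pair (J, p) and find its high end a.
 5 |  if a is infinite then stop with "not integrable".
 6 |  Define p* by (2). Cut its domain at the break points of
   |      p*(z) exp(γz) for γ = -1/2, 0, 1/2 (Lemma 3).
 7 |  forall resulting intervals I do
 8 |  |  if I is flat then put (I, p*) on the list.
 9 |  |  else if its high end b is infinite then
   |  |      stop with "not integrable".
10 |  |  else store I, b, M = e p*(b-1), v0 = exp(-|I|/2)
   |  |      and the area A_I = 2M(1 - v0).

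   // Generation
11 loop
12 |  Choose a stored I with probability proportional to A_I.
   |      Let k be its level and (a_j, σ_j) the data of its ancestors.
13 |  Generate V ~ U(v0, 1) and U ~ U(0, 1).
14 |  z_k ← the point of I at distance -2 log V from b.
15 |  for j = k-1, ..., 0 do z_j ← a_j + σ_j exp(z_{j+1}).
16 |  if U M V ≤ f(z_0) exp(z_1 + ... + z_k) then return X = z_0.
```

On a steep interval the variable $v=e^{-|z-b|/2}\in(v_0,1)$ has density
$$\phi(v)=2p^*(z)/v\le2M.\tag{11}$$
So the set-up reduces the problem to bounded densities on bounded intervals. There the usual tangents and secants improve the hat, and a fixed mesh is sufficient.

**Lemma 5** *Let $\phi$ be differentiable and convex or concave on a bounded open interval $J$, with $0\le\phi\le H$. For every $n\ge1$ there is a partition into $2n$ cells, with a linear hat and a linear squeeze on each cell, such that the area between them is at most $289H|J|/n^2$.*

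*Proof* Rescale to $J=(0,2)$. Use the nodes $t_j=(j/n)^3$, $0\le j\le n$, and their mirror images about 1. By symmetry it suffices to consider $(0,1]$, where $|\phi'(t)|\le H/t$.

On the first cell use the bounds 0 and $H$, which enclose the area $H/n^3$. On every other cell use the secant and the tangent at $t_j$. They enclose at most
$$\tfrac12(t_{j+1}-t_j)^2\,|\phi'(t_{j+1})-\phi'(t_j)|.$$
The cells with $2^i\le j<2^{i+1}$ have length at most $12\cdot4^i/n^3$. As $\phi'$ is monotone, its increments over these cells add up to at most $2Hn^3/8^i$. These cells therefore contribute at most $144H2^i/n^3$, and the sum over $2^i<n$ is at most $288H/n^2$. ∎

*Proof of Theorem 1* (a) By Theorem 2 and Lemmas 3 and 4, the levels are bounded in terms of $m$. By (6), the functions in Step 6 become expressions of bounded length when written in $x$. By Lemma 3, each pass through Steps 4–10 then has bounded cost and creates a bounded number of intervals. Hence the whole set-up has bounded cost. Lemma 2 gives the statements on integrability and on the rejection constant. Steps 12–16 are rejection from the hat (3), so the output is exact.

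(b) Cut each steep interval at the break points of the derivative of (11). In terms of $x$ this derivative is an expression of bounded length. So we obtain, at bounded cost, a bounded number of pieces on which $\phi$ is convex or concave. Apply Lemma 5 with $H=2M$ to each piece, and replace each squeeze by its positive part. This at most doubles the number of cells, which is $O(n)$. The areas $A_h$ and $A_s$ below the new hat and squeeze satisfy
$$A_h-A_s\le\frac{289}{n^2}\sum_IA_I=O(n^{-2})\int f,$$
with constants that depend only on $m$. Since $A_h\ge\int f$, the claim follows.

(c) The upper bound is Theorem 2 with $r=m+1$, because $L$ is at most a tower of fixed height in $m$.

For the lower bound put $q=m-1$. Write $\log_j$ for the $j$-fold logarithm, with $\log_0x=x$. For large $x$ the functions $y_j=1/\log_{j-1}x$ form a chain, since $y_j'=-y_1\cdots y_{j-1}y_j^2$. So $f=-y_q'$, restricted to a suitable half-line, lies in $\mathcal P_m$. Its mass to the right of $x$ is $1/\log_{q-1}x$. If the rightmost steep interval has level $k$, the mass of its hat to the right of $x$ is $O(e^{-z_k/2})=O((\log_{k-1}x)^{-1/2})$. This forces $k\ge q$. ∎

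**Corollary 1** *If $Z=\int f\in(0,\infty)$ is supplied, an exact variate from $f\in\mathcal P_m$ can be generated with a number of elementary operations and root searches that is bounded in the worst case by a function of $m$.*

*Proof* We use the acceptance-complement method [22, 8]. Choose $N$ so that $\rho\le2$, whence $A_h-A_s\le Z$. With probability $(A_h-A_s)/Z$ draw $X$ from $h-s$, and return it with probability $(f-s)(X)/(h-s)(X)$. If nothing has been returned, return a variate from $s$. Both $h-s$ and $s$ are piecewise linear in $v$ and can be sampled by inversion. The output has density $(f-s)/Z+(A_s/Z)(s/A_s)=f/Z$. ∎

## 5 Random Vectors

For a random vector we apply the construction to one coordinate at a time, with the area below the hat in the role of a marginal density. This needs a class of functions that is closed under the whole set-up.

A *restricted analytic function* is a function on a cube $[-1,1]^k$ that extends analytically to a neighbourhood of the cube; it is set to 0 outside. A set is *definable* (in $\mathbb R_{\rm an,exp}$) if it is described by a first-order formula in real constants, arithmetic, order, exp and restricted analytic functions. It is *subanalytic* if exp is not needed. The same words apply to functions through their graphs. Every formula in arithmetic operations, comparisons, exp, log, arctan, and sine and cosine on bounded ranges is definable. We use three known facts.

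- **(F1)** Every definable subset of $\mathbb R$ is a finite union of points and intervals [10]. By cell decomposition [9], for each $l$ the members of a definable family of univariate functions are $C^l$, and strictly monotone or constant, between a bounded number of points. Also, the domain of a subanalytic function splits into finitely many subanalytic $C^1$ manifolds on which the function is $C^1$.
- **(F2)** A definable function agrees at each point with one of finitely many terms built from constants, $+,-,\times$, exp, log and restricted analytic functions, where $\log t=0$ for $t\le0$. A definable set is a Boolean combination of inequalities between such terms [10].
- **(F3)** For finitely many subanalytic functions $\Psi_j$ on $\mathbb R^{k}\times\mathbb R$ there is a finite cover by subanalytic sets, on each of which
$$\Psi_j(y,t)=b_j(y)\,|t-\zeta(y)|^{q_j}\,U_j(y,t).$$
Here $b_j$ and $\zeta$ are subanalytic, $t\ne\zeta(y)$, $q_j\in\mathbb Q$ and $\frac12\le U_j\le2$ [23, 11].

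**Lemma 6** *If $f(\theta,x)\ge0$ is definable and $x$ is a single variable, then the class of all $f(\theta,\cdot)$ satisfies (C1) and (C2).*

*Proof* Expressions of a given length have finitely many forms. With their constants as further parameters they form finitely many definable families, so (F1) gives (C1).

Let $y(\theta,x)\in\mathbb R^r$ list $\theta$, $x$ and all subterms of the terms that represent $f$ in (F2). Call a definable function *simple* if there are finitely many subanalytic $\Psi$ such that, for every $\theta$ and all but finitely many $x$, its value is one of the $\Psi(y)$.

Let $\Psi$ be subanalytic and let $u$ be a definable curve. By (F1), on each of finitely many intervals $u$ stays in one manifold on which $\Psi$ is $C^1$. So, except at finitely many points, $(\Psi\circ u)'$ is a fixed subanalytic function of $(u,u')$. Together with the rules for differentiating exp and log, induction over the subterms shows that the components of $\partial_xy$ are simple. Hence the derivative of a simple function is simple. Therefore $g_0,\dots,g_r$, set to 0 where undefined, are simple. They are given by finitely many subanalytic tuples $(\Psi_0,\dots,\Psi_r)$ on $\mathbb R^r$.

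Apply (F3) to such a tuple, then to the functions $b_j$, and so on through all $r$ variables. This covers $\mathbb R^r$ by finitely many sets. On each of them every $|\Psi_j|$ either vanishes or lies within a constant factor of a monomial $t_1^{q_{j1}}\cdots t_r^{q_{jr}}$, where the functions $t_i>0$ do not depend on $j$. Only sets on which no $\Psi_j$ vanishes matter for (C2). There the $r+1$ exponent vectors in $\mathbb Q^r$ satisfy a nontrivial integer relation $\nu$, so $\sum_j\nu_j\log|\Psi_j|$ is bounded. This gives (C2) with $c=0$. ∎

**Theorem 3** *Let $f(\theta,x)\ge0$ be definable, with $x\in\mathbb R^d$, and let $\varepsilon>0$. Allow arithmetic, comparisons, exp, log, uniform random numbers, and a suitable finite set of restricted analytic functions that depends on $f$ and $\varepsilon$. Then there are generators with the following properties for all $\theta$ with $0<Z(\theta)=\int f(\theta,x)\,dx<\infty$.*

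*(a) The first is an exact rejection generator with at most $1+\varepsilon$ expected trials. A trial, including all set-up, is a fixed program without loops, and $Z(\theta)$ is not needed.*

*(b) The second receives $Z(\theta)$ as an additional input. It is exact and has no loop at all.*

*Proof* Choose $\delta>0$ with $(1+\delta)^d\le\min(1+\varepsilon,2)$. The bounds on the number of intervals and on $\rho$ in Theorem 1 used only (C1) and (C2). So by Lemma 6 they hold for every univariate definable family, and a bounded number of intervals gives $\rho\le1+\delta$. We always cut exactly at the break points. The $i$-th break point is a definable function of the parameters, and the set-up has boundedly many steps. Hence its verdict on integrability, the hat, the squeeze, their areas and the maps that generate from them are definable. By (F2), programs without loops compute them.

(a) We suppress $\theta$ and put $f_d=f$. For $j=d,\dots,1$ let $h_j$ be the hat of $f_j$ in the variable $x_j$. Let $f_{j-1}(x_1,\dots,x_{j-1})$ be its area, or 0 if $f_j$ is not integrable in $x_j$. All these functions are definable. By Fubini's theorem and induction,
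$$\int f_j\le\int f_{j-1}\le(1+\delta)\int f_j<\infty,$$
and the set where $f_j>0$ but $f_{j-1}=0$ is null. In particular the number $f_0$ is at most $(1+\delta)^dZ$.

A trial runs through $j=1,\dots,d$. It draws $X_j$ with density $h_j/f_{j-1}$ and continues with probability $f_j/h_j$; otherwise it fails. A successful trial has sub-probability density
$$\prod_{j=1}^d\frac{h_j}{f_{j-1}}\cdot\frac{f_j}{h_j}=\frac f{f_0}$$
almost everywhere. So the output is exact, and the expected number of trials is $f_0/Z\le1+\varepsilon$.

(b) Repeat the construction with squeezes. Put $f_d^-=f$, let $s_j$ be the squeeze of $f_j^-$, and let $f_{j-1}^-$ be its area, with both set to 0 on nonintegrable slices. Define
$$S=f_0^-\prod_{j=1}^d\frac{s_j}{f_{j-1}^-},$$
with $S=0$ where a denominator vanishes. Then $S\le f$ and $\int S=f_0^-\ge Z/2$. We can sample from $S$ coordinate by coordinate without rejection.

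Apply the construction of (a) to the definable family $f-S$. It gives a trial with sub-probability density $(f-S)/A$, where $A$ is known and $A\le2\int(f-S)\le Z$. Run this trial with probability $A/Z$. If it is not run or fails, sample from $S$. The output has density $(f-S)/Z+S/Z=f/Z$. ∎

**Remark 3** Unlike Theorem 1, this is an existence statement. The additional analytic functions take over the work of the root searches, and the proof does not exhibit them.

## 6 Applications

### 6.1 Generalized Hyperbolic Distribution

This is the main example of [18], where the partition rests on a shape property of the transformed density and on a numerical search. With $t=x-\mu$ and $R=\sqrt{\delta^2+t^2}$, the density is
$$f(x)=e^{\beta t}R^{\lambda-1/2}K_{\lambda-1/2}(\alpha R).$$
Put $y_1=1/R$ and $y_2=K_{\lambda-3/2}(\alpha R)/K_{\lambda-1/2}(\alpha R)$. The recurrences for the Bessel function give
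$$y_1'=-ty_1^3,\qquad y_2'=\alpha ty_1(y_2^2-1)+(2\lambda-2)ty_1^2y_2,\qquad f'=(\beta-\alpha ty_1y_2)f .$$
So $(y_1,y_2,f)$ is a chain of size 4. We need a cut point at $\mu$ if $\delta=0$, and two more for a truncation.

Hence all truncated Generalized Hyperbolic densities lie in $\mathcal P_4$. Theorem 1 holds with one constant for all five parameters and all truncation intervals. By contrast, discarding variates from the normal mixture representation becomes arbitrarily slow on intervals of small probability.

### 6.2 Generalized Inverse Gaussian and Watson Distributions

For $f=x^{\lambda-1}e^{-(\chi/x+\psi x)/2}$ take $y_1=1/x$. Then
$$y_1'=-y_1^2,\qquad f'=\big((\lambda-1)y_1+\chi y_1^2/2-\psi/2\big)f.$$
For the Watson marginal $f=e^{\kappa x^2}(1-x^2)^{(d-3)/2}$ on $(0,1)$ take $y_1=1/(1-x^2)$. Then
$$y_1'=2xy_1^2,\qquad f'=\big(2\kappa x-(d-3)xy_1\big)f.$$
Both families and their truncations lie in $\mathcal P_4$. The dimension $d$ is only a coefficient here, so the bound is uniform in $d$ as well.

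### 6.3 Truncated Vectors and Weighted Stable Distributions

Consider a normal distribution restricted to a polyhedron, a problem studied in [1]. Its density is definable when the dimension and the number of faces are fixed. So Theorem 3 applies uniformly in the mean, the covariance matrix and the faces.

Theorem 3 also reaches laws without a closed density. A positive stable variable is a definable function of its index, a uniform variable and an exponential variable [20]. Multiply the joint density of these two variables by a definable weight, evaluated at the stable variable. The theorem then covers all tilted and truncated versions given by that weight, uniformly in the index and in the parameters of the weight.

## 7 Conclusions

Repeated logarithmic substitutions, centred where the density is largest, reduce every integrable Pfaffian density to a bounded number of bounded densities on bounded intervals. The bound depends only on the size of the defining equations. When root searches count as single operations, this makes transformed density rejection uniformly fast on every such class, without a transformation or an inflection point partition chosen by the user.

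The results assume exact arithmetic. A numerical root search has a cost that grows with the required accuracy, and our worst-case constants are far too large to predict running times. We have not implemented the algorithm. Realistic constants for particular families, and a constructive form of Theorem 3, are left open.
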